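# TESTS OF EFFICIENCY WITH THE LEAST WORST-CASE GROWTH RATE FOR DISCRETE PROBLEMS WITH THREE OR MORE CRITERIA

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29.

An efficient valuation of a discrete multicriteria problem need not minimize any weighted sum of the criteria. It does so once the criteria have been passed through sufficiently steep increasing functions. Transformations of this kind have been studied by R. E. Burkard, V. A. Emelichev, O. A. Yanushkevich, M. K. Kravtsov, C. Büsing, S. Helfrich, F. Neussel, O. Stein and their coauthors (see [1–8]). The main theorem of Emelichev and Yanushkevich [1] says that the function $a^t$ is steep enough for $a\ge\alpha=n^{1/\Delta}$. Here $n$ is the number of criteria and $\Delta$ is the least positive difference between two values of one criterion. Applied to the ranks of $N$ efficient valuations, this test uses numbers as large as $n^N$.

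Here we strengthen that theorem. If no two efficient valuations agree in a coordinate, every base $a>\sqrt\alpha$ suffices after the exponents are corrected by less than $\Delta/2$. For every finite problem, with or without such ties, we construct a test whose values on the Pareto set are integers not exceeding $61n^{3/2}N^3n^{N/2}$. For each fixed $n\ge3$ we prove that the rate $n^{N/2}$ is optimal in the worst case among all increasing transformations of the criteria. Our transformations are built from the Pareto set, so they do not give a method for finding an unknown Pareto set. We also show that some dependence on the problem is unavoidable.

Consider $n\ge 2$ criteria, all to be minimized, whose vectors of values (valuations) form a finite set $Y\subset\mathbb R^n$. Write $[n]=\{1,\dots,n\}$ and

$$P=\{y\in Y:\ \text{no } y'\in Y\setminus\{y\} \text{ satisfies } y'\le y\},\qquad N=|P|,$$

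$$\Lambda_n=\Big\{\lambda\in\mathbb R^n:\ \sum_{i}\lambda_i=1,\ \lambda_i>0\ \ \forall i\in[n]\Big\}.$$

The elements of the Pareto set $P$ are the efficient valuations. For distinct $y,z\in P$ there is always an index $i$ with $z_i>y_i$. We leave aside the trivial case $N=1$.

A family $g=(g_1,\dots,g_n)$ of strictly increasing functions on $\mathbb R$ is a *test* for $Y$ if a vector $\tilde y\in Y$ is efficient exactly when there is $\lambda\in\Lambda_n$ with

$$\sum_{i=1}^n\lambda_ig_i(\tilde y_i)=\min\Big\{\sum_{i=1}^n\lambda_ig_i(y_i):\ y\in Y\Big\}.\tag{1}$$

The test is *strict* if every efficient $\tilde y$ is the only minimizer in (1) for a suitable $\lambda$.

Every inefficient valuation is dominated by an efficient one, which has a smaller sum in (1). Hence minimizers are always efficient, and to verify that $g$ is a (strict) test it is enough to compare the elements of $P$ with each other. In particular, $g_i$ has to be specified only on

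$$V_i=\{y_i:\ y\in P\},$$

and any strictly increasing extension may be used.

We measure the size of $g_i$ by its *spread*

$$S_i=\frac{\max\{g_i(v')-g_i(v):\ v,v'\in V_i\}}{\min\{g_i(v')-g_i(v):\ v,v'\in V_i,\ v<v'\}},$$

with $S_i=1$ if $|V_i|=1$. The spread does not depend on the choice of origin and unit. If $g_i$ maps $V_i$ into $\{1,\dots,B\}$, then $S_i\le B$.

A value $v\in V_i$ is *simple* if exactly one $y\in P$ has $y_i=v$, and *multiple* otherwise. Put $\chi_i(v)=1$ in the first case and $\chi_i(v)=0$ in the second. The problem is *tie-free* if all values are simple.

Our first lemma lets every simple value move in an interval. A large ratio is then needed only between the bottom of one interval and the top of the next.

**LEMMA 1.** *Let $\theta\in\Lambda_n$. For $i\in[n]$ and $v\in V_i$ let numbers $0<l_i(v)\le u_i(v)$ be given, with $l_i(v)=u_i(v)$ for multiple $v$, such that*

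$$u_i(v)<l_i(v'),\qquad \theta_iu_i(v')\ge l_i(v)\qquad\text{whenever } v<v'.\tag{2}$$

*Then there are numbers $p_i(v)\in[l_i(v),u_i(v)]$ with the following property. For each $z\in P$ there is $w\in\Lambda_n$ such that, for every $z'\in P\setminus\{z\}$,*

(a) $\ \sum_i w_i\,p_i(z'_i)/p_i(z_i)\ge1$;

(b) *some index $i$ satisfies $z_i'\ne z_i$ and $w_i\ge\theta_i$.*

*In particular, $p=(p_1,\dots,p_n)$ is a test for $Y$.*

*Proof.* For $y\in P$ put $l(y)=(l_i(y_i))_{i\in[n]}$ and $u(y)=(u_i(y_i))_{i\in[n]}$. Define

$$f_y(x)=\sum_{i=1}^n\frac{\theta_ix_i}{l_i(y_i)},\qquad Z=\{x\in\mathbb R^n:\ f_y(x)\ge1\ \ \forall y\in P\}.$$

Let $z\in P$. We have $f_z(u(z))\ge f_z(l(z))=1$. If $y\in P\setminus\{z\}$, then $z_i>y_i$ for some $i$, and by (2) the $i$-th term of $f_y(u(z))$ is at least 1. Thus $u(z)\in Z$.

Among the points of $Z$ on the segment from $l(z)$ to $u(z)$, let $p(z)$ be the nearest to $l(z)$. Denote its $i$-th coordinate by $p_i(z_i)$. This defines a function $p_i$ on $V_i$, because a simple value belongs to only one $z$ and the interval of a multiple value is a point. By (2), $p_i$ is strictly increasing.

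If $p(z)=l(z)$, take $w=\theta$. Then (a) is the inequality $f_z(p(z'))\ge1$, and (b) is clear.

Suppose that $p(z)\ne l(z)$. Then $f_y(p(z))=1$ for some $y\in P$, since otherwise we could move nearer to $l(z)$ within $Z$. Here $y\ne z$, because $f_z(p(z))>f_z(l(z))=1$. Take

$$w_i=\theta_ip_i(z_i)/l_i(y_i).$$

Then $w\in\Lambda_n$, and (a) is the inequality $f_y(p(z'))\ge1$. Choose $i$ with $z_i>y_i$. By (2), $w_i\ge\theta_i$. If $z_i$ were multiple, we would have $w_i=\theta_iu_i(z_i)/l_i(y_i)\ge1$, which is impossible in $\Lambda_n$. So $z_i$ is simple, and (b) holds with this $i$ for every $z'\ne z$.

Finally, (a) gives (1) for $\tilde y=z$ with $\lambda_i$ proportional to $w_i/p_i(z_i)$. ∎

The next two lemmas will give the lower bounds.

**LEMMA 2.** *Let $g$ be a test for $Y$. Let $y\in P$, $z^1,\dots,z^n\in Y$ and $b_1,\dots,b_n\in\mathbb R$ satisfy*

$$g_i(z^j_i)\le b_i<g_i(y_i)<g_i(z_i^i)\qquad\text{for all } i\ne j.$$

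*Then*

$$\sum_{i=1}^n\frac{g_i(y_i)-b_i}{g_i(z^i_i)-b_i}\le1.$$

*Proof.* Take $\lambda$ for which $y$ is a minimizer in (1), and put $\eta=\sum_i\lambda_i(g_i(y_i)-b_i)>0$. For every $j$,

$$\eta\le\sum_i\lambda_i(g_i(z_i^j)-b_i)\le\lambda_j(g_j(z^j_j)-b_j).$$

So the $j$-th fraction is at most $\lambda_j(g_j(y_j)-b_j)/\eta$, and these bounds add up to 1. ∎

From now on coordinate indices are read modulo $n$, and $e_1,\dots,e_n$ are the standard basis vectors. For $c\in\mathbb R^n$ put

$$s(c)=\sum_{i=1}^nc_i,\qquad F_i(c)=-\sum_{k=1}^{n-1}(k+1)c_{i+k},\qquad F=(F_1,\dots,F_n).$$

Then $s(F(c))$ is a fixed negative multiple of $s(c)$, and

$$F_i(e_i)=0,\qquad -n\le F_i(e_j)\le-2\quad(j\ne i).\tag{3}$$

**LEMMA 3.** *If $c\in\mathbb Z^n\setminus\{0,e_1,\dots,e_n\}$ and $s(c)\le1$, then $F_i(c)>0$ for some $i$.*

*Proof.* Write $s=s(c)$. If $s<0$, the numbers $F_i(c)$ have a positive sum. For $s\in\{0,1\}$ put $x_j=-\sum_{k=1}^{n-1}kc_{j+k}$. Direct calculation gives

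$$F_j(c)=x_j+c_j-s,\qquad x_{j+1}-x_j=s-nc_j,\qquad \sum_jx_j=-s\binom n2 .$$

Choose $i$ with $x_i=\max_jx_j$. Then $nc_i\ge s$.

Let $s=0$. Since $c\ne0$, the $x_j$ are not all equal. Their sum is zero, so $x_i>0$. Also $c_i\ge0$, and hence $F_i(c)>0$.

Let $s=1$. Then $c_i\ge1$, so $F_i(c)\ge x_i$. Suppose that $x_i\le0$. The integers $x_j$ are distinct, because $x_{j+1}\equiv x_j+1\pmod n$. They are nonpositive and have sum $-\binom n2$, so they are $0,-1,\dots,-(n-1)$ in some order. Therefore $|1-nc_j|\le n-1$, that is, $c_j\in\{0,1\}$ for all $j$. As $s=1$, the vector $c$ is one of $e_1,\dots,e_n$, which was excluded. ∎

Let $\Delta=\min\{y_i-y_i'>0:\ y,y'\in Y,\ i\in[n]\}$ and $\alpha=n^{1/\Delta}$, as in [1]. For $0\le\varepsilon<\Delta/2$ put

$$\Delta_\varepsilon=\min\{v'-v+\varepsilon\chi_i(v)+\varepsilon\chi_i(v'):\ v,v'\in V_i,\ v<v',\ i\in[n]\}.$$

Always $\Delta_\varepsilon\ge\Delta$, so the case $\varepsilon=0$ of the following theorem contains Theorem 1 of [1].

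**THEOREM 1.** *Let $|Y|<\infty$, $0\le\varepsilon<\Delta/2$ and $a\ge n^{1/\Delta_\varepsilon}$. There are strictly increasing functions $\varphi_i$, depending on $Y$, $a$ and $\varepsilon$, with $|\varphi_i(t)-t|\le\varepsilon$ for all $t$, such that $\tilde y\in Y$ is efficient if and only if*

$$\sum_{i=1}^n\lambda_ia^{\varphi_i(\tilde y_i)}=\min\Big\{\sum_{i=1}^n\lambda_ia^{\varphi_i(y_i)}:\ y\in Y\Big\}\qquad\text{for some }\lambda\in\Lambda_n .$$

*For tie-free problems the condition $a\ge n^{1/(\Delta+2\varepsilon)}$ suffices, so every $a>\sqrt\alpha$ is admissible with some $\varepsilon<\Delta/2$. On the class of tie-free problems the bound $n^{1/(\Delta+2\varepsilon)}$ cannot be lowered for any $n$, $\Delta$, $\varepsilon$.*

*Proof.* Apply Lemma 1 with

$$\theta_i=1/n,\qquad l_i(v)=a^{v-\varepsilon\chi_i(v)},\qquad u_i(v)=a^{v+\varepsilon\chi_i(v)}.$$

Conditions (2) hold because $2\varepsilon<\Delta$ and $a^{\Delta_\varepsilon}\ge n$. Put $\varphi_i=\log_ap_i$ on $V_i$. Extend it linearly between consecutive points of $V_i$, and with slope 1 beyond the extreme points. This proves the first assertion. The second follows since $\Delta_\varepsilon\ge\Delta+2\varepsilon$ for a tie-free problem.

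For the last assertion take an integer $L\ge1$. Let $Y$ consist of the origin and the points $z^1,\dots,z^n$ with $z^j_j=\Delta$ and $z^j_i=-jL\Delta$ for $i\ne j$. All these points are efficient, the problem is tie-free, and its least positive difference is $\Delta$. If functions $\varphi_i$ as above exist for a base $a>1$, then Lemma 2 with $y=0$ and $b_i=b=a^{\varepsilon-L\Delta}$ gives

$$n\,\frac{a^{-\varepsilon}-b}{a^{\Delta+\varepsilon}-b}\le1.$$

If $a^{\Delta+2\varepsilon}<n$, this fails for large $L$. ∎

We now allow arbitrary ties, and ask in addition for integer values and unique minimizers. Count each simple value once and each multiple value twice:

$$K_i=\sum_{v\in V_i}(2-\chi_i(v))\le\min\{N,\ 2|V_i|\}.\tag{4}$$

**THEOREM 2.** *Let $|Y|<\infty$. Let $a_1,\dots,a_n>1$ satisfy $\sum_ia_i^{-2}\le1$, and put $A=\max_ia_i$. Then $Y$ has a strict test $g$ in which the values of $g_i$ on $V_i$ are positive integers not exceeding*

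$$61A^3N^3a_i^{K_i}.$$

*In particular, the choice $a_i=\sqrt n$ gives a strict test with values at most $61n^{3/2}N^3n^{N/2}$ on the Pareto set.*

*Proof.* Put $\delta=1/N$ and $\theta_i=a_i^{-2}/\sum_ja_j^{-2}\ge a_i^{-2}$. For $v\in V_i$ let $r_i(v)$ be the number of elements of $V_i$ below $v$, and let $k_i(v)$ be the sum of $2-\chi_i$ over these elements. Define

$$u_i(v)=a_i^{k_i(v)+1}e^{\delta r_i(v)},\qquad l_i(v)=a_i^{-\chi_i(v)}u_i(v).$$

For $v<v'$ we have $k_i(v')\ge k_i(v)+2-\chi_i(v)$. Hence

$$u_i(v')\ge a_i^2\,l_i(v),\qquad l_i(v')\ge e^{\delta}u_i(v).$$

So Lemma 1 applies, and the functions it provides satisfy

$$1\le p_i(v)\le e\,a_i^{K_i},\qquad p_i(v')\ge e^\delta p_i(v)\quad(v<v').\tag{5}$$

We next create a margin that survives rounding. Put $q_i=p_i^{1+\delta}$ and

$$h(\rho)=\rho^{1+\delta}-1-(1+\delta)(\rho-1),\qquad\rho>0.$$

The function $h$ is convex and $h(1)=h'(1)=0$, so $h\ge0$. On $[e^{-\delta},e^\delta]$ we have $h''\ge\delta e^{-\delta(1-\delta)}\ge3\delta/4$. Also $|e^{\pm\delta}-1|\ge3\delta/5$. Taylor's formula gives $h(e^{\pm\delta})\ge27\delta^3/200$, and by convexity

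$$h(\rho)\ge\delta^3/8\qquad\text{whenever } |\ln\rho|\ge\delta.\tag{6}$$

Fix $z\in P$ and take $w$ from Lemma 1. For $z'\in P\setminus\{z\}$ put $\rho_i=p_i(z'_i)/p_i(z_i)$. By (b) and (5), some $i$ has $w_i\ge A^{-2}$ and $|\ln\rho_i|\ge\delta$. With $Q=8A^2N^3$, inequalities (a) and (6) give

$$\sum_iw_i\frac{q_i(z'_i)}{q_i(z_i)}=1+(1+\delta)\Big(\sum_iw_i\rho_i-1\Big)+\sum_iw_ih(\rho_i)\ge1+\frac1Q .$$

Define $g_i(v)=\lceil Qq_i(v)\rceil$. By (5), consecutive values of $Qq_i$ differ by at least $Q\delta>1$, so $g_i$ is strictly increasing. Put $\lambda_i=w_i/q_i(z_i)$. Then $\sum_i\lambda_i\le1$, and

$$\sum_i\lambda_ig_i(z_i)<Q+1\le\sum_i\lambda_ig_i(z_i').$$

After normalizing $\lambda$, we see that $g$ is a strict test. Finally, $\delta K_i\le1$, so

$$g_i(v)\le Qe^2a_i^{K_i+1}+1\le61A^3N^3a_i^{K_i}.\qquad ∎$$

For $n=2$ the ranks of the efficient valuations lie on a line, so a test of spread $N-1$ exists. For $n\ge3$ both the base $\sqrt n$ and the condition $\sum_ia_i^{-2}\le1$ are exact, even for real-valued tests that are not strict. Put $\gamma=(n-2)/(n-1)$.

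**THEOREM 3.** *Let $n\ge3$. There is a constant $C=C(n)$ such that, for all large $N$, there are sets $Y_N,Y'_N\subset\{1,\dots,N\}^n$, each consisting of $N$ efficient valuations, with the following properties.*

(i) *$Y_N$ is tie-free, and each criterion takes at most $N/2+CN^\gamma$ values on $Y'_N$.*

(ii) *Every test for either set satisfies $\max_iS_i\ge n^{N/2-CN^\gamma}$.*

(iii) *If $a_1,\dots,a_n>1$ and the sets $Y_N$ (or the sets $Y_N'$) have tests with $S_i\le a_i^{N+o(N)}$ for all $i$, then $\sum_ia_i^{-2}\le1$.*

*Proof.* Constants in this proof depend only on $n$. For a large integer $R$ put

$$U=U(R)=\{c\in\mathbb Z^n:\ s(c)=0,\ |F_i(c)|\le R\ \ \forall i\},\qquad T=|U|,$$

$$W=\{c+e_j:\ c\in U,\ j\in[n]\},\qquad U_{i,\ell}=\{c\in U:\ F_i(c)=\ell\}.$$

We begin by counting these sets. Let $H=\{x\in\mathbb R^n:s(x)=0\}$. The map $F$ sends $H$ into $H$, and by Lemma 3 it is injective on $H\cap\mathbb Z^n$. So $\Gamma=F(H\cap\mathbb Z^n)$ is a lattice of rank $n-1$ in $H$. Counting its points in the polytope $H\cap[-R,R]^n$ gives

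$$T=\kappa R^{n-1}+O(R^{n-2})$$

with $\kappa>0$. By (3), $U(R)\subseteq W-e_1\subseteq U(R+n)$, so $|W|=T+O(R^{n-2})$. The sets $U$ and $W$ are disjoint. Given $N$, take the largest $R$ with $|U\cup W|\le N$. Then

$$T=N/2+O(R^{n-2}),\qquad R\le R^{n-2}=O(N^\gamma).\tag{7}$$

Since $n\ge3$, we have $F_i(e_{i+1}-e_{i+2})=1$. Hence, for every integer $\ell$, the points of $\Gamma$ in the flat $\{x\in H:x_i=\ell\}$ form a translate of the lattice $\{x\in\Gamma:x_i=0\}$, which has rank $n-2$. In this flat take the ball of radius $R/2$ about the point whose other coordinates all equal $-\ell/(n-1)$. For $|\ell|\le R$ the ball lies in $[-R,R]^n$. Thus, for some $\kappa'>0$ and all large $R$,

$$|U_{i,\ell}|\ge m:=\lfloor\kappa'R^{n-2}\rfloor\ge2\qquad(i\in[n],\ |\ell|\le R).\tag{8}$$

Next we assign a valuation $y(d)$ to each $d\in U\cup W$. For each $i$, list $U\cup W$ in order of nondecreasing $F_i$. If $U_{i,\ell}=\{c^1,\dots,c^k\}$, let the elements with $F_i=\ell$ begin with

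$$c^1,\ c^1+e_i,\ c^2,\ c^2+e_i,\ \dots,\ c^k,\ c^k+e_i .$$

This is possible because $F_i(e_i)=0$. For $Y_N$, let $y_i(d)$ be the position of $d$ in the list. For $Y_N'$, modify this by giving $c^{t+1}$ the value of $c^t+e_i$, for $1\le t<k$. The modification removes $T-(2R+1)$ values of each criterion. In both cases

$$F_i(d)<F_i(d')\ \Longrightarrow\ y_i(d)<y_i(d'),\tag{9}$$

$$y_i(c^1)<y_i(c^1+e_i)\le y_i(c^2)<\dots\le y_i(c^k)<y_i(c^k+e_i).\tag{10}$$

Let $d,d'\in U\cup W$ be distinct, so that $s(d'-d)\le1$. If $d'-d=e_i$, then $d\in U$ and $y_i(d')>y_i(d)$ by (10). If $d'-d$ is not a basis vector, Lemma 3 and (9) give an index $i$ with $y_i(d')>y_i(d)$. So the valuations are distinct and pairwise incomparable.

Complete each set to $N$ points by adding points one at a time. Each new point has its first coordinate below, and its other coordinates above, those of all previous points. This creates neither dominance nor ties. Then replace all values by their ranks. Properties (9) and (10) persist, and (i) follows from (7).

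Now let $g$ be a test for either set, and write $G_i(d)=g_i(y_i(d))$. Every integer $\ell$ with $-R-2\le\ell\le R$ is a value of $F_i$ on $U\cup W$, by (8) and the equality $F_i(e_{i+1})=-2$. For these $\ell$ put

$$B_{i,\ell}=\max\{G_i(d):\ d\in U\cup W,\ F_i(d)=\ell\}.$$

By (9), $D_{i,\ell}=B_{i,\ell}-B_{i,\ell-1}$ is positive for $-R-1\le\ell\le R$. For $c\in U_{i,\ell}$ put

$$\tau_i(c)=\frac{G_i(c)-B_{i,\ell-2}}{G_i(c+e_i)-B_{i,\ell-2}}\in(0,1).$$

By (3) and (9), $G_i(c+e_j)\le B_{i,\ell-2}$ for $j\ne i$. Lemma 2, applied to $y(c)$ and $z^j=y(c+e_j)$, yields

$$\sum_{i=1}^n\tau_i(c)\le1\qquad\forall c\in U.\tag{11}$$

Fix $i$ and $\ell$ with $|\ell|\le R$, and let $\pi=\prod_{c\in U_{i,\ell}}\tau_i(c)$. By (10), the denominator of each factor is at most the numerator of the next. Therefore

$$\pi\ge\frac{G_i(c^1)-B_{i,\ell-2}}{G_i(c^k+e_i)-B_{i,\ell-2}}\ge\frac{D_{i,\ell-1}}{D_{i,\ell-1}+D_{i,\ell}}.$$

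By (11), $1-\pi\ge1-\tau_i(c)\ge\tau_{i+1}(c)$ for every $c\in U_{i,\ell}$. Take the geometric mean of these inequalities, and use (8) and $\tau_{i+1}(c)<1$. We obtain

$$\frac{D_{i,\ell}}{D_{i,\ell-1}}\ge\frac{1-\pi}{\pi}\ge\prod_{c\in U_{i,\ell}}\frac{\tau_{i+1}(c)^{1/m}}{\tau_i(c)}.$$

Multiply over $\ell=-R,\dots,R$ and note that $S_i\ge D_{i,R}/D_{i,-R-1}$. With $L_i=-\sum_{c\in U}\ln\tau_i(c)$, this gives

$$\ln S_i\ge L_i-L_{i+1}/m .\tag{12}$$

Let $S=\max_iS_i$. At an index where $L_i$ is largest, (12) shows that $(1-1/m)\max_iL_i\le\ln S$. Using (12) again,

$$L_i\le\ln S_i+\frac{\ln S}{m-1}\qquad\forall i\in[n].$$

The inequality of the arithmetic and geometric means gives $e^{-L_i/T}\le T^{-1}\sum_{c\in U}\tau_i(c)$. By (11), $\sum_ie^{-L_i/T}\le1$, and so

$$\sum_{i=1}^n\big(S_i\,S^{1/(m-1)}\big)^{-1/T}\le1.\tag{13}$$

Replacing each $S_i$ by $S$ in (13), we get $S\ge n^{T-T/m}$. Since $T/m=O(R)$, (ii) follows from (7). For (iii), substitute the bounds $S_i\le a_i^{N+o(N)}$ in (13) and let $N\to\infty$. Then $N/T\to2$ and $m\to\infty$, so $\sum_ia_i^{-2}\le1$. ∎

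**COROLLARY.** *Fix $n\ge3$. Let $\sigma(N,M)$ be the supremum of $\inf_g\max_iS_i$ over all finite problems with at most $N$ efficient valuations and with $|V_i|\le M$ for all $i$, where $g$ runs over the tests for the problem. As $\mu=\min\{N/2,\,M\}\to\infty$,*

$$\mu-O(\mu^\gamma)\le\log_n\sigma(N,M)\le\mu+O(\log\mu).$$

*Proof.* For the upper bound use Theorem 2 with $a_i=\sqrt n$. Here $K_i\le2\mu$ by (4), and $|P|\le\min\{N,M^n\}\le\max\{2\mu,\mu^n\}$. For the lower bound apply Theorem 3 to the set $Y'_{N'}$ with $N'=\lfloor2\mu-2C(2\mu)^\gamma\rfloor$. It has at most $N$ points, and each criterion takes at most $\mu\le M$ values on it. ∎

It remains to see what can be achieved by functions that do not depend on the problem. Let $E_1,\dots,E_n\subset\mathbb R$ be finite sets with at least three elements each, and let $o_i=\min E_i$. For strictly increasing $g_i$ put

$$\omega_i=\max\Big\{\frac{g_i(v)-g_i(o_i)}{g_i(v')-g_i(o_i)}:\ v,v'\in E_i,\ v<v'\Big\}\in(0,1).$$

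**THEOREM 4.** *The family $g$ is a test for every nonempty $Y\subseteq E_1\times\dots\times E_n$ if and only if $\sum_i\omega_i\le1$.*

*Proof.* We may assume that $g_i(o_i)=0$. Let $\sum_i\omega_i\le1$ and $y\in P$. If $y_i>o_i$, put $\lambda_i=\omega_i/g_i(y_i)$. If $y_i=o_i$, let $1/\lambda_i$ be the least positive value of $g_i$ on $E_i$. Then $\sum_i\lambda_ig_i(y_i)\le1$. Any other $z\in Y$ has $z_i>y_i$ for some $i$, and for this index $\lambda_ig_i(z_i)\ge1$. All terms are nonnegative, so (1) holds after normalizing $\lambda$.

Conversely, let the pair $v_i<v'_i$ attain $\omega_i$. Then $v_i>o_i$. Put $y=(v_1,\dots,v_n)$, $z^j_j=v'_j$ and $z_i^j=o_i$ for $i\ne j$. The vector $y$ is efficient in $\{y,z^1,\dots,z^n\}$, and Lemma 2 with $b_i=0$ gives $\sum_i\omega_i\le1$. ∎

If $|E_i|=M$ for all $i$, such a universal test has $\omega_i\le1/n$ for some $i$. The spread of this $g_i$ on $E_i$ is then at least $n^{M-2}$. Restricting to tie-free sets hardly helps. For $M>n$, use the $n-1$ smallest elements of $E_i$ as the coordinates $z^j_i$, $j\ne i$, and let $b_i$ be the value of $g_i$ at the largest of them. The same argument gives spread at least $n^{M-n}$. Thus a growth rate below $n$ per value requires functions adapted to the problem.

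We finish with the earlier result closest to ours.

**THEOREM 5** ([1, Lemma 2 and Theorem 1]; see also [3]). *Let $|Y|<\infty$. If $Y\subset\mathbb R^n_+$ and $y_i<y_i'$ implies $ny_i\le y_i'$ for all $y,y'\in Y$ and $i\in[n]$, then the identity functions form a test for $Y$. Consequently, for any finite $Y$ and any $a\ge n^{1/\Delta}$, the functions $g_i(t)=a^t$ form a test.*

The same ratio $n$ between consecutive values underlies the power test of [1, Theorem 2]. It also underlies the bound $p>\log n/\log(1+1/M)$ for weighted $\ell^p$-norms on $\{0,\dots,M\}^n$ in [6, Theorem 3.2]. Applied to ranks, it gives spread $n^{M+O(1)}$ when a criterion takes $M$ values on the Pareto set, which is $n^{N+O(1)}$ for a tie-free problem. By the Corollary, the true worst-case exponent for fixed $n\ge3$ is asymptotically $\min\{N/2,M\}$.

Two ingredients of our proofs come from earlier work. Weights inversely proportional to the coordinates are classical; see the proofs of [6, Theorem 3.2] and [9, Proposition 2.1]. We use them in the functionals $f_y$ and in the sufficiency half of Theorem 4. Lemma 3 describes a lattice-free simplex with a lattice point on each facet, and the link between such simplices and the exponential transformation goes back to I. Bárány, R. Howe and H. E. Scarf [10].
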